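# Long-Horizon Distortion Risk Measure Optimization: An Entropy Formula for the Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Distortion risk measures (DRMs) of the total reward are standard objectives in risk-sensitive reinforcement learning. In general they satisfy no Bellman equation, and their optimal policies depend on the history. This paper solves the problem in closed form for long horizons, in uniformly ergodic Markov decision processes with nondegenerate mean-optimal actions. For a distortion $w$ of finite entropy, the optimal DRM exceeds that of the mean-optimal policy by $\Lambda\int_0^1w'\log w'\,dz+o(1)$. The constant $\Lambda$ is explicit and does not depend on $w$, and no convexity of $w$ is needed. The formula follows from a description of all attainable quantile improvements by a single Kraft-type inequality, which also solves constrained problems. For discontinuous and singular distortions, we determine the gain over $T$ periods up to a power of $\log\log T$. For Value-at-Risk it is $\frac{\Lambda}{2}\log T$. Finally, we compute the optimum over Markov policies. When $\Lambda>0$, the Wang transforms are the only finite-entropy distortions for which Markov policies are asymptotically optimal, and a jump in $w$ makes their loss unbounded.

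## 1 Introduction

A DRM evaluates a random return by a weighted average of its quantiles. The family includes Value-at-Risk (VaR), Conditional Value-at-Risk (CVaR), the Wang transform and the probability weighting of prospect theory. Jiang, Heidergott, Hu and Peng (2025) develop stochastic approximation methods for all of these objectives, including those with a discontinuous distortion function. They then train state-feedback policies for an inventory problem with a 100-point scale of differences between methods in mind, comparing Wang, prospect-theoretic, discontinuous and risk-neutral objectives. The policies obtained from their algorithm differ only slightly in their return quantiles.

Convergence rates for a parameter cannot explain such a comparison. One wants to know how much can be gained by optimizing a DRM in place of the mean, which policy achieves the gain, and how much of it a state-feedback policy can capture. These questions are difficult because the objective is nonlinear in the law of the return, and in general neither convex nor concave.

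We answer all three for long horizons. Let $R_T$ be the total reward over $T$ periods and $\mathcal J_w$ the DRM with distortion $w$. The central formula is

$$
\sup_\pi\mathcal J_w(R_T^\pi)-\mathcal J_w(R_T^{\text{mean-optimal}})\;\longrightarrow\;\Lambda\int_0^1w'(z)\log w'(z)\,dz ,
$$

where the supremum is over all history-dependent randomized policies. The dynamics enter through one number $\Lambda$, computed from the risk-neutral solution. The risk preference enters through its entropy.

Our contributions are the following.

- We characterize the asymptotically attainable quantile improvements $q(z)$ by the inequality $\int_0^1e^{q(z)/\Lambda}dz\le1$. This yields the formula above, an explicit asymptotically optimal policy, and strong duality for DRM constraints.
- We treat distortions of infinite entropy. The gain is governed by the entropy of $w$ on a grid of $\sqrt T$ points, so jumps contribute terms of order $\log T$.
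- We determine the optimum over Markov policies. Their loss is $\Lambda$ times the relative entropy of $w$ with respect to the nearest Wang transform.

Section 2 gives the model and Section 3 discusses earlier work. Sections 4–6 state the three groups of results, and Section 7 gives examples. All proofs are in the appendix.

## 2 Problem Formulation & Preliminaries

Consider a Markov decision process (MDP) with a standard Borel state space, a compact action set $\mathcal A$ in a Euclidean space, a kernel $\mathcal K(\cdot|s,a)$ and a measurable reward $r(s,a,s')$. Reward noise may be carried by $s'$. The initial state $s_0$ is fixed, and $R_T=\sum_{t<T}r(s_t,a_t,s_{t+1})$. Policies may be randomized and may depend on $T$ and on the whole history. A policy is *Markov* if its rule at time $t$ uses only $t$ and $s_t$.

The DRM of a variable $Y$ with distribution function $F_Y$ is

$$
\mathcal J_w(Y)=\int_0^1F_Y^{-1}(1-z)\,dw(z).
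$$

**Assumption 1.** Every distortion $w:[0,1]\to[0,1]$ considered is nondecreasing and left-continuous, and $w(z)+1-w(1-z)\le Cz^\alpha$ for some $C,\alpha>0$.

Let $\gamma,\phi,\Phi$ be the standard normal law, density and distribution function, and put $\bar\Phi=1-\Phi$. Let $\nu$ be the image of $dw$ under $z\mapsto\Phi^{-1}(1-z)$, and let $m_1,m_2$ be its first two moments. The *entropy* of $w$ is

$$
\mathcal H(w)=\int_0^1w'\log w'\,dz=\mathrm{KL}(\nu\,\|\,\gamma),
$$

with $\mathcal H(w)=\infty$ if $w$ is not absolutely continuous.

**Assumption 2.** (a) The reward is bounded. The maps $a\mapsto r(s,a,s')$ and $a\mapsto\mathcal K(\cdot|s,a)$ are uniformly Lipschitz, the latter in total variation. (b) There are $\varrho\in(0,1)$ and a probability measure $\mathsf m$ with $\mathcal K(\cdot|s,a)\ge(1-\varrho)\mathsf m$ for all $s,a$.

The Bellman operator is then a span contraction (Hernández-Lerma, 1989, Chapter 3). Hence the optimal expected reward over $j$ periods satisfies

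$$
M_j(s)=jg+h(s)+O(\varrho^j),\tag{1}
$$

where $h$ is bounded and $(g,h)$ solves the average-reward optimality equation. Write $M_T=M_T(s_0)$, and define the centered reward, its partial sums and the action gap by

$$
\xi=r(s,a,s')+h(s')-h(s)-g,\qquad X_t=\sum_{i<t}\xi_i,\qquad \Delta(s,a)=-\mathbb E_{s,a}\xi\ge0 .
$$

There is a measurable rule $a^*$ with $\Delta(s,a^*(s))=0$. Let $\mathcal K_*$ be its kernel and $\mu$ its invariant law. For bounded $f$, the bounded function $\hat f=\sum_{i\ge0}(\mathcal K_*^if-\mu f)$ solves the Poisson equation $f+\mathcal K_*\hat f-\hat f=\mu f$.

Let $\sigma^2$ be the $\mu$-mean of $s\mapsto\mathbb E_{s,a^*(s)}\xi^2$, and let $k$ be its Poisson solution. The effect of an action on the total variance is measured by

$$
B(s,a)=\mathbb E_{s,a}[\xi^2+k(s')]-k(s)-\sigma^2 .
$$

**Assumption 3.** We have $\sigma>0$. There are $c>0$, bounded measurable vectors $b(s)$ and bounded measurable symmetric matrices $H(s)\succeq cI$ such that, uniformly in $s$ and $a$, with $v=a-a^*(s)$,

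$$
\Delta\ge c|v|^2,\qquad \Delta=\tfrac12v^\top Hv+O(|v|^3),\qquad B=b^\top v+O(|v|^2).
$$

Moreover, $a^\lambda(s):=a^*(s)+\frac\lambda2H(s)^{-1}b(s)$ belongs to $\mathcal A$ for $|\lambda|\le c$.

For smooth models, this asks that the mean-optimal action be unique, interior and nondegenerate, uniformly in $s$. It also covers finite action sets with a uniform action gap, with $b=0$. Assumptions 1–3 are in force throughout. Define

$$
\kappa(s)=\tfrac14b(s)^\top H(s)^{-1}b(s),\qquad 
\Lambda=\frac{\mu\kappa}{\sigma^2},\qquad 
\chi=\frac1{6\sigma^2}\int\mathbb E_{s,a^*(s)}[\xi^3+3\xi k(s')]\,\mu(ds).
$$

We measure a policy by its *gain*

$$
G_T^\pi(w)=\mathcal J_w(R_T^\pi)-\big[M_T+\sigma m_1\sqrt T+\chi(m_2-1)\big].\tag{2}
$$

The bracket is the Cornish–Fisher approximation for the mean-optimal policy. Theorem 5 shows that this policy has gain $o(1)$ if $\mathcal H(w)<\infty$, and gain $O(1)$ in general.

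## 3 Related Literature

**Optimization of Risk Measures in MDPs.** State augmentation gives exact recursions for CVaR, spectral risk measures and VaR (Bäuerle and Ott, 2011; Bäuerle and Glauner, 2021; Xia and Pan, 2025). Hau et al. (2023) show that some commonly used decompositions fail. Gradient methods for general distortions are studied by Vijayan and Prashanth (2021), Lepel and Barakat (2024), Jiang et al. (2025) and Cao, Hu and Hu (2026). This literature supplies algorithms and structural results, but to our knowledge no long-horizon formula for the optimal value.

**Limit Theorems for Controlled Sums.** Chen, Epstein and Zhang (2024) use nonlinear central limit theorems to study risk-sensitive bandits. Under Assumption 3, the gain from risk-sensitive control is invisible at the central limit scale. It appears at the scale of the first Edgeworth correction, which is classical for a fixed Markov chain (Nagaev, 1961). Uniformity over policies is a real obstacle, since controlled martingales can violate local Gaussian bounds by polynomial factors (Gurel-Gurevich, Peres and Zeitouni, 2014; Armstrong and Zeitouni, 2016). Our verification argument uses perturbed test functions (Evans, 1989). A related expansion for penalized volatility control is given by Herrmann, Muhle-Karbe and Seifried (2017).

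**Quantile Formulations in Complete Markets.** In a complete market, attainable wealth distributions are described by one budget constraint on the quantile function (Dybvig, 1988; He and Zhou, 2011). The work closest to ours is Wei and Xu (2021), who optimize weighted quantiles of the log-return in the Black–Scholes model. Their CVaR solution pays $1/\alpha$ times the growth-optimal wealth in the bad states, in agreement with our formula for $\Lambda=1$. That theory relies on exact replication and a pricing kernel, neither of which a general MDP has. We show that a budget constraint of the same kind nevertheless emerges over long horizons. The feedback that attains it is the entropy-minimizing drift of Föllmer (1985); see also Lehec (2013).

## 4 Finite Entropy: The Attainable Quantiles

We begin with a heuristic, which the proofs do not use. On average, the rule $a^\lambda$ lowers the mean reward by $\frac12\Lambda\sigma^2\lambda^2$ and multiplies the noise by $1+\Lambda\lambda$. A policy that varies $\lambda$ over time therefore changes the return roughly by

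$$
\Lambda\sum_t\big(\lambda_t\xi_t-\tfrac12\sigma^2\lambda_t^2\big).
$$

This is approximately $\Lambda$ times the logarithm of a mean-one martingale. It suggests that a policy has one unit of mass to distribute among the quantile levels. The first theorem makes this precise, with the convention $0\cdot(-\infty)=0$.

**Theorem 1.**

(a) *Every sequence of policies $\pi_T$, $T\to\infty$, has a subsequence for which there is a probability density $f$ on $(0,1)$ with*

$$
\limsup G_T^{\pi_T}(w)\le\Lambda\int_0^1\log f\,dw\qquad\text{for all }w\text{ with }\mathcal H(w)<\infty .
$$

(b) *Conversely, let $f$ be a probability density on $(0,1)$, and let $\{w_i\}$ be finitely many distortions of finite entropy. There are policies $\pi_T$ with $\liminf_TG_T^{\pi_T}(w_i)\ge\Lambda\int_0^1\log f\,dw_i$ for every $i$.*

Thus the $(1-z)$-quantile can be raised by $\Lambda\log f(z)$, in the sense of integrals against distortions, and these profiles dominate all others. No nonlattice condition is needed.

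The policy in (b) is explicit. Let $\tilde f$ be a truncated and smoothed version of $f\circ\bar\Phi$, let $n=T-\lceil T^{1/5}\rceil$, and let $Z\sim\gamma$. For $t<n$, play

$$
a_t=a^{\lambda_t}(s_t),\qquad 
\lambda_t=\partial_x\log\mathbb E\,\tilde f\Big(\frac{x+\sigma\sqrt{n-t}\,Z}{\sigma\sqrt T}\Big)\Big|_{x=X_t}.\tag{3}
$$

In the remaining periods, maximize the expected reward. The only memory required is the scalar $X_t$.

**Theorem 2.** *If $\mathcal H(w)<\infty$, then*

$$
\sup_\pi\mathcal J_w(R_T^\pi)=M_T+\sigma m_1\sqrt T+\chi(m_2-1)+\Lambda\mathcal H(w)+o(1).
$$

Jiang et al. (2025) point out that DRMs often appear as constraints, and suggest multiplier methods. The finite-horizon constrained problem is not convex. Its limit is convex, and has no duality gap.

**Corollary 3.** *Let $w_0,\dots,w_I$ have finite entropy. Suppose that some density $f$ satisfies $\Lambda\int\log f\,dw_i>c_i$ for $i=1,\dots,I$. Then*

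$$
\lim_{T\to\infty}\sup\{G_T^\pi(w_0):G_T^\pi(w_i)\ge c_i,\ 1\le i\le I\}
=\min_{\eta\in\mathbb R_+^I}\Big\{\Big(1+\sum_i\eta_i\Big)\Lambda\mathcal H(w_\eta)-\sum_i\eta_ic_i\Big\},
$$

*where $w_\eta=(w_0+\sum_i\eta_iw_i)/(1+\sum_i\eta_i)$.*

## 5 Infinite Entropy: Jumps and Singular Distortions

The return has spread $\sqrt T$ and moves in steps of order one. This suggests measuring entropy at resolution $T^{-1/2}$. Put

$$
\mathcal H_N(w)=\sum_{i=1}^Nw_{N,i}\log(Nw_{N,i}),\qquad w_{N,i}=w(i/N)-w((i-1)/N).
$$

**Theorem 4.** *There is a constant $J$ such that, for every distortion $w$,*

$$
\sup_\pi G_T^\pi(w)=\Lambda\,\mathcal H_{\lceil\sqrt T\rceil}(w)+O\big((\log\log T)^J\big).
$$

Suppose that $w$ is a mixture of a finite-entropy distortion and finitely many jumps of total size $j_w$. The Shannon entropy of a finite mixture is within a constant of the mixture of the entropies, so $\mathcal H_N(w)=j_w\log N+O(1)$. The optimal gain is therefore

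$$
\tfrac12\Lambda j_w\log T+O\big((\log\log T)^J\big).
$$

The leading term does not depend on where the jumps are.

## 6 Markov Policies

**Theorem 5.**

(a) *If $\mathcal H(w)<\infty$, then $\sup_{\pi\ \mathrm{Markov}}G_T^\pi(w)\to\Lambda m_1^2/2$. The gain of a mean-optimal Markov policy tends to zero.*

(b) *For every distortion, both of these gains are $O(1)$.*

The limit in (a) is attained by the constant choice $\lambda_t=m_1/(\sigma\sqrt T)$ in (3). By Theorem 2, the loss from using Markov policies converges to

$$
\Lambda\big(\mathcal H(w)-m_1^2/2\big)=\Lambda\min_{m\in\mathbb R}\mathrm{KL}\big(\nu\,\|\,N(m,1)\big).
$$

Now $\nu=N(m,1)$ exactly when $w(z)=\Phi(\Phi^{-1}(z)+m)$, which is the transform of Wang (2000). For $\Lambda>0$, these are therefore the only finite-entropy distortions for which Markov policies are asymptotically optimal. If $w$ has a jump, Theorems 4 and 5(b) show that the loss is of order $\log T$.

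## 7 Examples

Consider a repeated newsvendor with order $a$, unit price $1$, unit cost $c_0$ and reward $\min(a,D)-c_0a$. Suppose that the demand $D$ has a smooth positive density $f_D$ on a compact interval. Then $\mathbb P(D>a^*)=c_0$, $H=f_D(a^*)$ and $b=2c_0\mathbb E(a^*-D)^+$. Hence

$$
\Lambda=\frac{c_0^2\,(\mathbb E(a^*-D)^+)^2}{f_D(a^*)\operatorname{Var}\min(a^*,D)}>0 .
$$

Uniform demand on $[0,1]$ with $c_0=1/2$ gives $\Lambda=3/20$.

Table 1 lists the leading terms of the gains, in units of $\Lambda$. It applies to every model with $\Lambda>0$.

| Objective | All policies | Markov policies |
|---|---|---|
| Wang transform with parameter $m$ | $m^2/2$ | $m^2/2$ |
| Mean of the worst $\alpha$-fraction (CVaR) | $\log(1/\alpha)$ | $\phi(\Phi^{-1}(\alpha))^2/(2\alpha^2)$ |
| Mean of the middle $\alpha$-fraction | $\log(1/\alpha)$ | $0$ |
| VaR at any level | $\frac12\log T$ | $O(1)$ |
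| Discontinuous example of Jiang et al. (2025) | $\frac1{10}\log T$ | $O(1)$ |
| Cantor function | $\frac12\big(1-\frac{\log2}{\log3}\big)\log T$ | $O(1)$ |

*Table 1: Optimal gains over the mean-optimal policy.*

The S-shaped distortion of Jiang et al. (2025) is symmetric, so $m_1=0$. Its entire limiting gain requires memory.

## 8 Conclusions

Over long horizons, the gain from DRM optimization factors into a constant of the MDP and the entropy of the distortion. One family of decision rules, driven by one scalar statistic, serves every distortion. The results concern undiscounted returns in a known, uniformly ergodic model. They do not cover discounting, ties among mean-optimal actions, or the cost of learning $a^*$, $H$ and $b$.

## Appendix A. Proofs of Theorems

We rescale the rewards so that $\sigma=1$. Constants $C,c$ may change between occurrences. In Section A.1 they depend only on the model, unless stated otherwise. Later they may also depend on objects held fixed as $T\to\infty$. The variables $Z,Z'$ are independent standard normals, independent of the MDP. We write

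$$
P_\tau f(x)=\mathbb Ef(x+\sqrt\tau Z),\qquad \omega(\zeta)=\chi(\zeta^2-1),\qquad W=R_T-M_T,\qquad S=\sum_{t<T}\Delta_t ,
$$

where $\Delta_t=\Delta(s_t,a_t)$, and similarly for $B_t$ and $v_t$. By (1), $|W-X_T|\le C$.

### A.1 Auxiliary Results

Assumption 3 gives $\Delta\le C|v|^2$ and $|B|\le C|v|$. For $|\lambda|\le\epsilon\le1$ and every action,

$$
-\Delta+\tfrac\lambda2B+\epsilon|v|^2\le\tfrac12\kappa\lambda^2+C\epsilon^3 .\tag{4}
$$

Indeed, the left side is at most $-c|v|^2+C\epsilon|v|$, which is negative unless $|v|\le C\epsilon$. In that range it equals $-\frac12v^\top Hv+\frac\lambda2b^\top v+O(\epsilon^3)$, and the quadratic has maximum $\frac12\kappa\lambda^2$. For the action $a^\lambda(s)$ we have

$$
\Delta=\tfrac12\kappa\lambda^2+O(|\lambda|^3),\qquad B=2\kappa\lambda+O(\lambda^2).\tag{5}
$$

We use two auxiliary MDPs with the same kernel. The *reflected model* has reward $-\xi-2\Delta$ and gap $\Delta$. The *half-cost model* has reward $\xi+\Delta/2$ and gap $\Delta/2$. Their second moments differ from $\mathbb E_{s,a}\xi^2$ by $O(\Delta^2)$. Both therefore satisfy Assumptions 2 and 3 with $g=0$, $h=0$ and $\sigma=1$. Their total rewards are $-X_T-2S$ and $X_T+S/2$.

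A *weight* is a measurable function $p_0:\mathbb R\to[0,1]$ that is not a.e. zero. Given a weight, let $u_0$ be a primitive, and put $p(\tau,\cdot)=P_\tau p_0$ and $u(\tau,\cdot)=P_\tau u_0$. For a second weight $\psi_0$, put $\psi(\tau,\cdot)=P_\tau\psi_0$.

**Lemma 6.** *For every integer $j\ge0$ and every $\varepsilon\in(0,1]$,*

$$
\tau^{j/2}|\partial_x^jp|+\mathbb E\big[|Z|^jp_0(x+\sqrt\tau Z)\big]\le C_j\,p\log^{j/2}(e/p)\le C_j'(p+\varepsilon)\log^{j/2}(e/\varepsilon).
$$

*Proof.* Split the expectation at $Z^2=4\log(e/p)$, and use $\mathbb E[|Z|^j;|Z|>z]\le C_je^{-z^2/4}$. The derivative is covered because $\tau^{j/2}\partial_x^jp=\mathbb E[\mathrm{He}_j(Z)p_0(x+\sqrt\tau Z)]$, where $\mathrm{He}_j$ is the Hermite polynomial. The last inequality is immediate for $p\ge\varepsilon$. For $p<\varepsilon$, use $\log(e/p)\le\log(e/\varepsilon)\log(e\varepsilon/p)$. ∎

The next lemma is the main estimate. In Lemmas 7–10, statements about $X$ hold for any initial distribution.

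**Lemma 7.** *Fix an integer $J\ge0$. There are constants $C_0,C$, depending also on $J$, with the following property. Let $L\ge2$, $\ell\ge L^{C_0}$, $n\ge1$ and $\theta\in\{-1,0,1\}$. For weights $p_0,\psi_0$, put*

$$
U(x)=u(\ell^2,x)+\theta\,\mathbb E\big[(Z^2+\log\ell)^Jp_0(x+\ell Z)\big],\qquad 
\tilde p=p(\ell^2,\sqrt nZ),\qquad\tilde\psi=\psi(\ell^2,\sqrt nZ),
$$

$$
\mathcal R=\mathbb EU(X_n)-\mathbb EU(\sqrt nZ)-\mathbb E\Big[\tilde p\Big(\omega(Z)+\Lambda\log\frac{\tilde\psi}{\mathbb E\tilde\psi}\Big)\Big].
$$

(a) *If $\psi_0=p_0$, then $\mathcal R\le C\ell^{-1/2}(\mathbb E\tilde p+e^{-L})$ for every policy.*

(b) *If $\psi_0\ge e^{-L}$ and $a_t=a^{\lambda_t}(s_t)$ with $\lambda_t=\partial_x\log\psi(\ell^2+n-t,X_t)$, then the same bound holds for $|\mathcal R|$.*

*Proof.* **Construction of a test function.** For $\tau\ge\ell^2$, define

$$
\lambda=\partial_x\log\psi,\qquad\Gamma=p_x\lambda-\tfrac12p\lambda^2,
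$$

$$
q=P_{\tau-\ell^2}\big[U-u(\ell^2,\cdot)\big],\qquad \Xi=P_{\tau-\ell^2}\big[(p\log\psi)(\ell^2,\cdot)\big].
$$

By expansion in Hermite polynomials, $q$ is a linear combination of the functions $\ell^j\partial_x^jp$, $j\le2J$, with coefficients $O(\log^J\ell)$. For a sign $\varsigma=\pm1$, put

$$
\Theta=q+\chi(\tau-\ell^2)p_{xx}+\Lambda(\Xi-p\log\psi)+\varsigma(2\ell^{-1/2}-\tau^{-1/4})p .
$$

Let $\Box=\partial_\tau-\frac12\partial_x^2$. Since $\Box\log\psi=\lambda^2/2$, we have $\Box(p\log\psi)=-\Gamma$. Hence

$$
\Box\Theta=\chi p_{xx}+\Lambda\Gamma+\tfrac\varsigma4\tau^{-5/4}p .\tag{6}
$$

Let $k_1$ be the Poisson solution for $s\mapsto\mathbb E_{s,a^*(s)}[\xi^3/6+\xi k(s')/2]$, whose $\mu$-mean is $\chi$. The test function is

$$
V(\tau,s,x)=\big[u+\tfrac12k(s)p_x+k_1(s)p_{xx}\big]+\big[\Theta+\tfrac12k(s)\Theta_{xx}\big]+\hat\kappa(s)\Gamma .
$$

**Derivative bounds.** Let $\bar p=p+e^{-L}\tau^{-2}$. We claim that, for $f\in\{p,\Theta,\tau\Gamma\}$ and $j+2i\le4$,

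$$
|\partial_\tau^i\partial_x^jf|\le C\bar p\,(L+\log\tau)^C\tau^{-i-j/2}.\tag{7}
$$

In both (a) and (b) we have $\log(e/\psi)\le L+\log(e/p)$. Lemma 6 gives $|\partial_x^j\log\psi|\le C(\log(e/\psi)/\tau)^{j/2}$ for $j\ge1$. The product rule, the heat equation and Lemma 6 with $\varepsilon=e^{-L}\tau^{-2}$ now prove (7) for every term except $\Xi$.

Since $\Box\Xi=0$, only the $x$-derivatives of $\Xi$ need bounding. For $\tau\le2\ell^2$, differentiate its initial datum and use the bounds just proved. For $\tau>2\ell^2$, differentiate the Gaussian kernel. The datum is bounded in absolute value by $C(L+\log\tau)(p(\ell^2,\cdot)+e^{-L}\tau^{-2})$, so Lemma 6 for the weight $p(\ell^2,\cdot)$ applies. This proves (7).

Choose $C_0$ so large that $(L+\log\tau)^C=O(\tau^{0.01})$, and put $\epsilon=\tau^{-0.49}$. The right side of (7) is then $O(\bar p\,\epsilon^{j+2i})$ whenever $j+2i\ge1$. In particular, $\bar p$ changes by a bounded factor when $(\tau,x)$ moves a bounded distance.

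**One step.** Let $\tau\ge\ell^2+1$, let $a$ be any action, and put

$$
\mathcal D=\mathbb E_{s,a}V(\tau-1,s',x+\xi)-V(\tau,s,x).
$$

We expand around $(\tau,x)$, using $u_\tau=p_x/2$. Up to $O(\bar p\epsilon^3)$, the three parts of $V$ contribute

$$
-\Delta(p-p_\tau)+\tfrac12Bp_x+\big(\mathbb E_{s,a}[\tfrac16\xi^3+\tfrac12\xi k(s')+k_1(s')]-k_1(s)\big)p_{xx},
$$

$$
-\Box\Theta-\Delta\Theta_x+\tfrac12B\Theta_{xx},
\qquad\text{and}\qquad
\big(\mathbb E_{s,a}\hat\kappa(s')-\hat\kappa(s)\big)\Gamma .
$$

By the Poisson equations and Assumption 2(a), the coefficient of $p_{xx}$ is $\chi+O(|v|)$ and that of $\Gamma$ is $\Lambda-\kappa(s)+O(|v|)$. Using (6) and $|v|\epsilon^2\le\epsilon|v|^2+\epsilon^3$, we obtain

$$
\mathcal D=-\Delta p+\tfrac12Bp_x-\kappa(s)\Gamma-\tfrac\varsigma4\tau^{-5/4}p+O\big(\bar p(\epsilon|v|^2+\epsilon^3)\big).\tag{8}
$$

If $p<e^{-L}\tau^{-2}$, this gives $|\mathcal D|\le Ce^{-L}\tau^{-2}$. Otherwise $\bar p\le2p$ and $|p_x/p|+|\lambda|\le C\epsilon$. In case (a), take $\varsigma=1$. Then $p_x=\lambda p$ and $\Gamma=p\lambda^2/2$, so (4) applies. In case (b), take either sign and apply (5). The actions in (b) are feasible because $|\lambda|\le C\epsilon$ everywhere. In both cases,

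$$
\varsigma\mathcal D\le p\,\big(C\tau^{-1.47}-\tfrac14\tau^{-5/4}\big)\le0,
$$

provided that $C_0$ is large.

**Summation.** Summing along the trajectory gives

$$
\varsigma\,\mathbb E\big[V(\ell^2,s_n,X_n)-V(\ell^2+n,s_0,0)\big]\le Ce^{-L}\ell^{-2}.
$$

At $\tau=\ell^2$ we have $V=U+\varsigma\ell^{-1/2}p+O(\bar p\,\ell^{-0.98})$, and hence $\varsigma(V-U)\ge-Ce^{-L}\ell^{-2}$. At $(\ell^2+n,0)$ we have

$$
u+q=\mathbb EU(\sqrt nZ),\qquad \chi np_{xx}=\mathbb E[\tilde p\,\omega(Z)],\qquad \Xi-p\log\psi=\mathbb E\big[\tilde p\log(\tilde\psi/\mathbb E\tilde\psi)\big].
$$

The remaining terms of $V$ at that point are $O(\ell^{-1/2}(\mathbb E\tilde p+e^{-L}))$. Both claims follow. ∎

The next two lemmas remove the smoothing.

**Lemma 8.** *There are an integer $J\ge1$ and $c_1>0$ such that, for all large $m$, all policies and all $|\zeta|\le m^{c_1}$,*

$$
\mathbb P(X_m>\zeta\sqrt m)\le\bar\Phi(\zeta)+(\zeta^2+\log\sqrt m)^J\phi(\zeta)/\sqrt m .
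$$

*Proof.* Put $L=\zeta^2+\log\sqrt m$, so that $e^{-L}\le C\phi(\zeta)/\sqrt m$. Apply Lemma 7(a) with $J=\theta=0$, $n=m$ and $\ell=L^{C_0}$. Take $p_0=\mathbf 1_{[y-1,y]}$, where $y=\zeta\sqrt m-\ell\sqrt{2L}$, and take $u_0$ with values in $[0,1]$. Then

$$
\mathbb P(X_m>\zeta\sqrt m)\le\mathbb EU(X_m)+e^{-L}.
$$

The number $\zeta'=(y-1)/\sqrt{m+\ell^2}$ satisfies $|\zeta'-\zeta|\le L^C/\sqrt m$. If $c_1$ is small, this is at most $1/(1+|\zeta|)$, and $\ell^2\le m$. Consequently

$$
\mathbb EU(\sqrt mZ)\le\bar\Phi(\zeta')\le\bar\Phi(\zeta)+L^C\phi(\zeta)/\sqrt m,\qquad 
\beta:=\mathbb E\tilde p\asymp\phi(\zeta)/\sqrt m .
$$

Lemma 6 gives $|\mathbb E[\tilde p\,\omega(Z)]|\le CL\beta$. Since $\tilde p\le1$, the entropy term is at most $\Lambda\beta\log(1/\beta)\le CL\beta$. All constants can be absorbed into a power of $L$. ∎

From now on, $J$ is the integer in Lemma 8. For a random variable $Y$, define

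$$
Q_Y(\zeta)=F_Y^{-1}(\Phi(\zeta)),\qquad 
\delta_Y(\zeta)=Q_Y(\zeta)-\sqrt T\zeta,\qquad 
D_Y(\zeta)=\sqrt T\,\frac{\mathbb P(Y>\sqrt T\zeta)-\bar\Phi(\zeta)}{\phi(\zeta)} .
$$

Then $Q_Y(Z)$ has the law of $Y$, and $G_T^\pi(w)=\int(\delta_W-\omega)\,d\nu$. Since $F_Y^{-1}(z)>y$ is equivalent to $F_Y(y)<z$, we have

$$
\delta_Y(\zeta)>t\iff D_Y(\zeta+t/\sqrt T)>t+o(1).\tag{9}
$$

Here $o(1)$ is a deterministic term, uniform over $|\zeta|,|t|\le T^{1/8}$.

**Lemma 9.** *There is $C_1\ge1$ with the following property. Let $L\ge3$, $\ell=\lceil L^{C_1}\rceil$, $T\ge\ell^3$ and $n=T-\ell^2$. Let $A$ be a Borel set with $\beta=\gamma(A)\ge e^{-L}$, and put $\mathcal M=\beta^{-1}\int_A(D_{X_T}-\omega)\,d\gamma$.*

(a) *For every policy, $\mathcal M\le\Lambda\log(1/\beta)+C\log^JL$.*

(b) *Suppose that the policy of Lemma 7(b) is used for $t<n$, and $a^*$ afterwards. Then*

$$
\mathcal M\ge\Lambda\,\mathbb E\Big[\log\frac{\psi(\ell^2,\sqrt nZ)}{\psi(T,0)}\ \Big|\ \sqrt nZ+\ell Z'\in\sqrt TA\Big]-C\log^JL .
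$$

*Proof.* Let $p_0=\mathbf 1_{\sqrt TA}$. Then $\int_AD_{X_T}d\gamma=\mathbb Eu_0(X_T)-\mathbb Eu_0(\sqrt TZ)$. Condition on the history up to $s_n$, and write $x=X_n$ and $Y=X_T-X_n$. We have

$$
\mathbb Eu_0(x+Y)-u(\ell^2,x)=\int p_0(x+y)\big[\mathbb P(Y>y)-\bar\Phi(y/\ell)\big]dy .
$$

On $|y|\le\ell^{1+2c_1}$, apply Lemma 8 with $m=\ell^2$. To the left of this range, the bracket is at most $\Phi(y/\ell)$. To the right it is at most $e^{-cy^2/\ell^2}$, by Azuma's inequality for the supermartingale $X$. For large $C_1$, these two tails contribute at most $e^{-L}$. Hence $\mathbb Eu_0(X_T)\le\mathbb EU(X_n)+e^{-L}$, with $\theta=1$.

In case (b), the gaps vanish after time $n$, so $-Y$ is a total reward in the reflected model. The same argument gives $\mathbb Eu_0(X_T)\ge\mathbb EU(X_n)-e^{-L}$, with $\theta=-1$.

Now apply Lemma 7, noting that $\mathbb E\tilde p=\beta$. Since $\ell^2L\le T$, Lemma 6 yields

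$$
|\mathbb EU(\sqrt nZ)-\mathbb Eu_0(\sqrt TZ)|=|q(T,0)|\le C\beta\log^JL,
$$

$$
\mathbb E[\tilde p\,\omega(Z)]=\frac nT\int_A\omega\,d\gamma=\int_A\omega\,d\gamma+O(\beta).
$$

The entropy term is at most $\Lambda\beta\log(1/\beta)$ in case (a). In case (b), it is $\Lambda\beta$ times the stated conditional expectation. ∎

Put

$$
I_T=\{|\zeta|\le\log^{3/4}T\},\qquad I_T'=\{|\zeta|\le\log^{2/3}T\},\qquad r_T=(\log\log T)^J.
$$

Assumption 1 makes $\nu$ sub-Gaussian, and $|\delta_W|\le CT+\sqrt T|\zeta|$. The complement of $I_T'$ therefore contributes $o(1)$ to the integrals of $|\delta_W|$ and $\delta_W^2$ against $\nu$ or $\gamma$, uniformly over policies. We use this without further comment.

**Lemma 10.** *For all large $T$ and all policies, $\delta=\delta_{X_T}$ and $\delta=\delta_W$ satisfy:*

(a) *$\gamma(\delta-\omega>\Lambda L+C\log^JL)\le3e^{-L}$ for $3\le L\le\frac12\log^2T$;*

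(b) *$\delta-\omega\le\Lambda\log^{3/2}T+Cr_T$ on $I_T$;*

(c) *$\int_{I_T}e^{c\delta}d\gamma\le C$.*

*Proof.* It suffices to treat $X_T$. Let $t=\Lambda L+C\log^JL$. Lemma 9(a) forces $\gamma(D_{X_T}-\omega>t)<e^{-L}$. By (9), the map $\zeta\mapsto\zeta+(\omega(\zeta)+t+1)/\sqrt T$ sends $\{|\zeta|\le\log T:\delta-\omega>t+1\}$ into this set. On $|\zeta|\le\log T$, the map is injective and changes $\gamma$-measure by a factor $1+o(1)$. Also $\gamma(|\zeta|>\log T)\le e^{-L}$. This proves (a).

Since $Q_{X_T}$ is nondecreasing, $\delta-\omega$ falls by at most $2$ on $[\zeta,\zeta+T^{-1/2}]$ for $\zeta\in I_T$. This interval has measure greater than $3\exp(-\log^{3/2}T)$, so (a) implies (b).

Together, (a) and (b) give $\gamma(\zeta\in I_T:\delta-\omega>CL)\le3e^{-L}$ for all $L\ge3$. Since $|\omega|$ has an exponential moment, (c) follows. ∎

We record two further facts.

**Passing to the limit.** Suppose that $f_T\to f$ weakly in $L^2(\gamma)$ and $\int e^{c|f_T|}d\gamma\le C$. Then

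$$
\int f_T\,d\nu\to\int f\,d\nu\qquad\text{whenever }\mathcal H(w)<\infty.\tag{10}
$$

To see this, let $\varphi=d\nu/d\gamma$. The inequality $xy\le x\log^+x+e^y$ and Cauchy–Schwarz give

$$
\tfrac c2\int_{\varphi>M}|f_T|\varphi\,d\gamma\le\int_{\varphi>M}\varphi\log^+\varphi\,d\gamma+\big(C\gamma(\varphi>M)\big)^{1/2}.
$$

The right side tends to zero as $M\to\infty$. The limit $f$ has the same exponential bound by convexity, and (10) follows.

**The last periods.** Let $n=T-j$ with $j\ge1$. By (1), we can write $W=X_n+Y$, where $|Y|\le Cj$ and the mean of $Y$ given the history up to $s_n$ is at most $C\varrho^j$. The function $U=u(\ell^2,\cdot)$ satisfies $0\le U'\le1$ and $|U''|\le1/\ell$. Hence

$$
\mathbb EU(W)-\mathbb EU(X_n)\le C(\varrho^j+j^2/\ell).\tag{11}
$$

If the last $j$ decisions maximize the expected reward, the conditional mean is $O(\varrho^j)$, and (11) holds for the absolute value. By (1), such a decision with $i$ periods remaining has gap $O(\varrho^i)$.

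### A.2 Proof of Theorem 1

**The upper bound.** Write $\delta=\delta_W$ and $\delta_K=\max(\delta,-K)$. By Lemma 10(c), we can pass to a subsequence along which $\delta_K\mathbf 1_{I_T}$ converges weakly in $L^2(\gamma)$ to some $\delta^K$, for every positive integer $K$. These limits decrease to a function $\delta^\infty$ with values in $[-\infty,\infty)$. We claim that every compactly supported weight $\varphi$ satisfies

$$
\int\varphi(\delta^\infty-\omega)\,d\gamma\le\Lambda\operatorname{Ent}(\varphi),\qquad 
\operatorname{Ent}(\varphi)=\int\varphi\log\frac{\varphi}{\int\varphi\,d\gamma}\,d\gamma .\tag{12}
$$

We may assume that $\int\varphi\delta^\infty d\gamma>-\infty$. A policy can sacrifice quantiles on which $\varphi$ puts little weight, so we choose a utility that ignores large downward displacements. Fix a large $K$, put $\ell=\sqrt K/2$ and $Q(y)=Q_W(y/\sqrt T)$, and define

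$$
E=\{x:Q(x+K/2)\le x+K/4\},\qquad p_0(x)=\varphi(x/\sqrt T)\mathbf 1_{E^c}(x),\qquad U=u(\ell^2,\cdot).
$$

Below, $o_K(1)$ denotes a term that vanishes when $T\to\infty$ and then $K\to\infty$. Constants do not depend on $K$.

*The removed mass is small.* Let $\beta=\int\varphi(\zeta)\mathbf 1_E(\sqrt T\zeta)\,d\zeta$. The set $E/\sqrt T$ is the translate of $\{\delta\le-K/4\}$ by $-K/(2\sqrt T)$. By continuity of translation in $L^1$ and compactness of the support,

$$
\beta\le\frac CK\int\varphi\,\delta_K^-\,d\gamma+o(1).
$$

The integral equals $\int\varphi\delta^+d\gamma-\int\varphi\delta_Kd\gamma$, which is at most $C-\int\varphi\delta^\infty d\gamma+o(1)$. Thus $\beta=o_K(1)$.

*Large displacements do not matter.* Suppose that $Q(y)\le x\le y-K$ and $|x'-x|\le\ell^2=K/4$. Then $Q(x'+K/2)\le Q(y)\le x'+K/4$, so $p_0(x')=0$. If $Z$ is clipped to $[-\ell,\ell]$ in $U(x)=\mathbb Eu_0(x+\ell Z)$, the resulting function is therefore constant on $[Q(y),y-K]$. Clipping changes $U$ uniformly by $o_K(1)$, because $u_0$ is 1-Lipschitz. Hence

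$$
\mathbb EU(W)-\mathbb EU(\sqrt TZ)=\int_{I_T}\int_0^{\delta_K(\zeta)}U'(\sqrt T\zeta+t)\,dt\,\gamma(d\zeta)+o_K(1).
$$

Write $U'(\sqrt T\,\cdot)=P_{\ell^2/T}\varphi-\varphi_E$, where $\varphi_E\ge0$ has Lebesgue $L^2$-norm at most $\sqrt\beta$. The contribution of the first term differs from $\int_{I_T}\varphi\delta_Kd\gamma$ by at most

$$
\int_{\mathbb R}\gamma\big(\zeta\in I_T:|\delta_K|\ge|t|\big)^{1/2}\,\big\|P_{\ell^2/T}\varphi(\cdot+t/\sqrt T)-\varphi\big\|_{L^2(\gamma)}\,dt .
$$

This tends to zero by Lemma 10(c) and dominated convergence. The term $\varphi_E$ lowers the double integral only where $\delta>0$. It lowers it by at most $\sqrt\beta\int_0^\infty\gamma(\zeta\in I_T:\delta>t)^{1/2}dt\le C\sqrt\beta$. Therefore

$$
\mathbb EU(W)-\mathbb EU(\sqrt TZ)\ge\int\varphi\,\delta^K\,d\gamma-o_K(1).\tag{13}
$$

*Comparison with Lemma 7.* Apply (11) with $j=\lceil\ell^{1/4}\rceil$, and Lemma 7(a) with $L=2$, $\theta=0$ and $n=T-j$. The function $\zeta\mapsto p(\ell^2,\sqrt n\zeta)$ is within $o_K(1)$ of $\varphi$ in $L^1(\gamma)$. On $[0,1]$-valued functions, both $\operatorname{Ent}$ and integration against $\omega\,d\gamma$ are $L^1(\gamma)$-continuous. Since also $\sqrt T-\sqrt n\to0$, the left side of (13) is at most $\int\varphi\omega\,d\gamma+\Lambda\operatorname{Ent}(\varphi)+o_K(1)$. This proves (12).

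If $\Lambda=0$, then (12) gives $\delta^\infty\le\omega$. Otherwise, take $\varphi$ proportional to $e^{(\delta^\infty-\omega)/\Lambda}$ on $\{|\zeta|\le i,\ |\delta^\infty|\le i\}$ and zero elsewhere. Letting $i\to\infty$ gives

$$
\int e^{(\delta^\infty-\omega)/\Lambda}\,d\gamma\le1 .
$$

In either case, there is a density $f$ on $(0,1)$ with $\delta^\infty-\omega\le\Lambda\log f\circ\bar\Phi$. By (10), $\limsup G_T^{\pi_T}(w)\le\int(\delta^K-\omega)\,d\nu$ for each $K$. Monotone convergence completes (a).

**The lower bound.** First let $\tilde f=P_\varepsilon f_0$, where $\varepsilon>0$, $f_0$ is bounded and bounded away from zero, and $\int\tilde f\,d\gamma=1$. For $t<n$, policy (3) is the policy of Lemma 7(b) with $\ell^2=\varepsilon T$, a fixed $L$, and $\psi_0$ proportional to $f_0(\cdot/\sqrt T)$.

We have $|\lambda_t|\le C/\sqrt T$, and so $S\le C$ almost surely. Apply Lemma 10(c) to both the original and the reflected model. Since $Q_{-Y}(\zeta)=-Q_Y(-\zeta)$ a.e., this gives $\int_{I_T}e^{c|\delta_W|}d\gamma\le C$.

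For a weight $\varphi$, take $p_0=\varphi(\cdot/\sqrt T)$ and $U=u(\ell^2,\cdot)$. Then $U'(\sqrt T\,\cdot)=P_\varepsilon\varphi$ and $|U''|\le C/\sqrt T$. Taylor's formula gives

$$
\mathbb EU(W)-\mathbb EU(\sqrt TZ)=\int(P_\varepsilon\varphi)\,\delta_W\,d\gamma+o(1).\tag{14}
$$

By (11) and Lemma 7(b), the left side tends to $\int(P_\varepsilon\varphi)(\omega+\Lambda\log\tilde f)\,d\gamma$. The span of the functions $P_\varepsilon\varphi$ contains all sines and cosines, so it is dense in $L^2(\gamma)$. Thus $\delta_W-\omega\to\Lambda\log\tilde f$ weakly. By (10), the gain tends to $\Lambda\int\log\tilde f\,d\nu$ for every $w$ of finite entropy.

For a general density $f$, take $f_0$ proportional to $\min(f\circ\bar\Phi,i)+1/i$. Let $\varepsilon\to0$ and then $i\to\infty$. The normalizing constants tend to one. By bounded and then monotone convergence, the lower limit of $\int\log\tilde f\,d\nu$ is at least $\int\log f\,dw$. A diagonal choice of the parameters proves (b). ∎

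### A.3 Proofs of Theorem 2 and Corollary 3

Gibbs' inequality states that $\int\log f\,dw\le\mathcal H(w)$, with equality at $f=w'$. Theorem 2 therefore follows from Theorem 1.

For the corollary, consider maximizing $\Lambda\int\log f\,dw_0$ over densities, subject to $\Lambda\int\log f\,dw_i\ge c_i$. This is a concave program. By Theorem 1(a), its value bounds the upper limit of the constrained optimum.

Mix the strictly feasible density with a small amount of the uniform density, so that its objective is finite. Mixing a near-optimal density with the result gives a strictly feasible near-optimal density. Theorem 1(b) then gives the matching lower limit.

Finally, Lagrange duality under Slater's condition (Luenberger, 1969, Section 8.6) and Gibbs' inequality identify the value with the stated minimum. ∎

### A.4 Proof of Theorem 4

**Comparison of grids.** For $1\le\eta\le T^{1/4}$, consider the cells $E_i=[i\eta/\sqrt T,(i+1)\eta/\sqrt T)$ that meet $I_T'$. Put $\nu_i=\nu(E_i)$, $\gamma_i=\gamma(E_i)$ and $\mathcal H^{(\eta)}=\sum_i\nu_i\log(\nu_i/\gamma_i)$. With $N=\lceil\sqrt T\rceil$, we claim that

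$$
\mathcal H^{(\eta)}=\mathcal H_N(w)+O(1+\log\eta).\tag{15}
$$

Let $\zeta\sim\nu$. Let $A$ be the index of its cell, with one extra value for the uncovered tails. Let $A'$ be the index of the cell of the uniform $N$-grid that contains $\bar\Phi(\zeta)$. Writing $\mathsf S$ for Shannon entropy, we have

$$
\mathcal H^{(\eta)}=\log(\sqrt T/\eta)-\mathsf S(A)+O(1+m_2),\qquad\mathcal H_N(w)=\log N-\mathsf S(A').
$$

Given $A$, the index $A'$ has at most $C\eta$ values, except on an event of probability $o(1/T)$. Given $A'$ and $\lceil|\zeta|\rceil=j$, the index $A$ has at most $Ce^{j^2/2}$ values. The variable $\lceil|\zeta|\rceil$ has finite entropy and second moment. Hence $|\mathsf S(A)-\mathsf S(A')|\le C+\log\eta$, which proves (15).

**The upper bound.** If $\Lambda=0$, use Lemma 10(b). Otherwise, parts (a) and (b) of that lemma give

$$
\int_{I_T}\exp\{(\delta_W-\omega-Cr_T)/\Lambda\}\,d\gamma\le C\log^2T .
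$$

Take $\eta=1$ and $x_i=\sup_{E_i}(\delta_W-\omega)$. Monotonicity of $Q_W$ gives $\delta_W-\omega\ge x_i-3$ on the next cell, whose measure is comparable to $\gamma_i$. Hence $\sum_i\gamma_ie^{x_i/\Lambda}\le e^{Cr_T}$. Jensen's inequality yields $\sum_i\nu_ix_i\le\Lambda\mathcal H^{(1)}+Cr_T$, and (15) gives the upper bound.

**The lower bound.** Use the policy of Lemma 9(b) with $L=\log^2T$, and take $\eta=\ell\log T$. Let $E_i^+$ be the union of $E_i$ and its two neighbors, and set

$$
\psi_0(x)=1+\sum_i\frac{\nu_i}{\gamma(E_i^+)}\mathbf 1_{E_i^+}(x/\sqrt T).
$$

For large $T$ we have $1\le\psi_0\le e^L$, $\psi(T,0)\le2$ and $\gamma(E_i^+)\le4\gamma_i$. Dividing $\psi_0$ by $e^L$ makes it an admissible weight and changes neither the policy nor the bound. Put $t_i=\Lambda\log(1+\nu_i/\gamma_i)$, which is $O(\log^{4/3}T)$.

Let $A$ be an interval of length $T^{-1/2}$ whose points are within $\eta/(2\sqrt T)$ of $E_i$. Given $\sqrt nZ+\ell Z'=\sqrt T\zeta'$ with $\zeta'\in A$, the variable $\sqrt nZ$ is normal with mean $\sqrt T\zeta'+o(1)$ and variance at most $\ell^2$. With probability $1-O(1/T)$, it is within $\eta/4$ of $\sqrt T\zeta'$. On that event, $\psi(\ell^2,\sqrt nZ)\ge(1+\nu_i/\gamma_i)/8$. Since $\psi\ge1$ everywhere, Lemma 9(b) gives a point $\zeta'\in A$ with

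$$
D_{X_T}(\zeta')\ge\omega(\zeta')+t_i-C_2r_T ,
$$

where $C_2$ does not depend on $A$ or $i$.

For $\zeta\in E_i$, put $t=\omega(\zeta)+t_i-C_2r_T-2$ and $A=\zeta+[t,t+1]/\sqrt T$. This choice is allowed because $|t|=o(\eta)$. Then (9) gives $\delta_{X_T}(\zeta)>t$. Integrating against $\nu$, we obtain

$$
G_T^\pi(w)\ge\sum_i\nu_it_i-Cr_T\ge\Lambda\mathcal H^{(\eta)}-Cr_T .
$$

Since $\log\eta=O(\log\log T)$, (15) completes the proof. ∎

### A.5 Proof of Theorem 5

Let $\mathcal F_t$ be the history up to $(s_t,a_t)$. Under a Markov policy, Assumption 2(b) gives

$$
\big|\mathbb E[f(s_i,a_i)|\mathcal F_t]-\mathbb Ef(s_i,a_i)\big|\le C\|f\|_\infty\varrho^{i-t}\qquad(i\ge t).\tag{16}
$$

We also use the rearrangement inequality (Cambanis, Simons and Stout, 1976): for bounded $Y,Y'$ and convex $\Psi$,

$$
\int\Psi(Q_Y-Q_{Y'})\,d\gamma\le\mathbb E\Psi(Y-Y').\tag{17}
$$

**Part (a): large total gap.** Take Markov policies $\pi_T$. Passing to a subsequence, we may assume that $\mathbb ES$ either tends to infinity or stays bounded.

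In the first case, (16) gives $\operatorname{Var}S\le C\,\mathbb ES$, so $S\to\infty$ in probability. Let $X'=X_T+S/2$. By (17) with $\Psi=\exp$, the nonnegative function $Q_{X'}-Q_{X_T}$ tends to infinity in $\gamma$-measure. Since $\nu\ll\gamma$, its $\nu$-integral tends to infinity. Theorem 2 for the half-cost model bounds $\int\delta_{X'}d\nu$ from above. Thus $G_T^{\pi_T}(w)\to-\infty$.

**Part (a): bounded total gap.** Here (16) gives $\mathbb E[\sum_{i\ge t}\Delta_i|\mathcal F_t]\le C$. Expanding $S^m$ over ordered indices yields $\mathbb ES^m\le m!\,C^m$, so $S$ has a bounded exponential moment. By (17), so does $Q_{X_T+2S}-Q_{X_T}$. Lemma 10(c) for the original and reflected models, together with Cauchy–Schwarz, now gives $\int_{I_T}e^{c|\delta_W|}d\gamma\le C$. In particular, (14) holds.

Let $j=\lceil T^{1/5}\rceil$ and $n=T-j$. Since $\sum_t\mathbb E|v_t|\le C\sqrt T$, the quantities

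$$
x_T=\sum_{t<n}\mathbb E\Delta_t,\qquad y_T=\frac1{2\sqrt T}\sum_{t<n}\mathbb EB_t
$$

are bounded. Pass to a subsequence along which $x_T\to x$, $y_T\to y$ and $\delta_W-\omega$ converges weakly to some $\delta^*$.

Take $U$ as in (14), with $\ell^2=\varepsilon T$. Sum (8) along the trajectory with $L=2$ and $\psi_0\equiv1$, so that $\Gamma=0$. The slack and error terms total $o(1)$, and so

$$
\mathbb EU(X_n)-\mathbb EU(\sqrt nZ)-\mathbb E[\tilde p\,\omega(Z)]
=\sum_{t<n}\mathbb E\big[-\Delta_tp+\tfrac12B_tp_x\big]+o(1),\tag{18}
$$

where $p$ and $p_x$ are evaluated at $(\ell^2+n-t,X_t)$.

We have $|p_x|\le C/\sqrt T$ and $|p_{xx}|\le C/T$. Replacing $X_t$ by $X_{(t-j)^+}$ therefore changes the sum by $O(j/\sqrt T)$. By (16), the expectations then factor, with total error $O(T\varrho^j)$.

The martingale with increments $\xi_t+\Delta_t$ has conditional variances

$$
1+B_t+k(s_t)-\mathbb E[k(s_{t+1})|\mathcal F_t]-\Delta_t^2 .
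$$

Their sum up to time $t$ is $t+O(\sqrt T)$ in $L^1$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), $X_t/\sqrt T$ converges in law to $N(0,t_0)$ whenever $t/T\to t_0$. Hence, uniformly in $t<n$,

$$
\mathbb Ep\to\int P_\varepsilon\varphi\,d\gamma,\qquad\sqrt T\,\mathbb Ep_x\to\int\zeta\,P_\varepsilon\varphi(\zeta)\,\gamma(d\zeta).
$$

Combining (11), (14) and (18), we get $\int(P_\varepsilon\varphi)(\delta^*-y\zeta+x)\,d\gamma\le0$ for every weight $\varphi$. Letting $\varepsilon\to0$ shows that $\delta^*(\zeta)\le y\zeta-x$ a.e. With $\lambda=m_1/\sqrt T$, (10) and (4) give

$$
\lim G_T^{\pi_T}(w)\le ym_1-x=\lim\sum_{t<n}\mathbb E\big[-\Delta_t+\tfrac\lambda2B_t\big]
\le\lim\frac{m_1^2}{2T}\sum_{t<n}\mathbb E\kappa(s_t)=\frac{\Lambda m_1^2}2 .
$$

The last equality holds because the Poisson equation gives $\sum_{t<n}\mathbb E\kappa(s_t)=n\Lambda+O(1+\sum_t\mathbb E|v_t|)$.

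If the policy uses $a^\lambda$ for $t<n$ and then maximizes the mean, all of these inequalities are equalities, by (5) and the two-sided form of (11). For a mean-optimal policy, (11) is again two-sided, and $\Delta_t\le C\varrho^j$ for $t<n$. Thus $x=y=0$ and $\delta^*=0$. This proves (a).

**Part (b).** We show that every Markov policy satisfies

$$
D_{X_T}(\zeta)\le C(1+\zeta^2)\qquad\text{for }|\zeta|\le2\log^{2/3}T.\tag{19}
$$

Realize each transition with an independent coin that, with probability $1-\varrho$, draws the next state from $\mathsf m$. Let $T_1=\lfloor T/2\rfloor$, and let $j$ be the number of steps from $T_1$ up to and including the first such draw. The event $j>\log^2T$ has probability $o(\phi(\zeta)/\sqrt T)$.

Condition on a value $j\le\log^2T$, and put $T_2=T-T_1-j$. Then $X_T\le Y_1+Y_2+Cj$, where $Y_1,Y_2$ are independent centered sums over horizons $T_1,T_2$. Represent them as $Y_i=\sqrt{T_i}Z_i+\delta_i(Z_i)$, with independent standard normals $Z_i$. Lemma 10 applies to each $\delta_i$. With $\Sigma=\sqrt{T_1}Z_1+\sqrt{T_2}Z_2$ and $y=\sqrt T\zeta-Cj$,

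$$
\mathbb P(X_T>\sqrt T\zeta\mid j)\le\mathbb P(\Sigma>y)+\sum_{i=1}^2\mathbb P\big(0\le y-\Sigma<2\delta_i^+(Z_i)\big).
$$

The first term is at most $\bar\Phi(\zeta)+Cj\phi(\zeta)/\sqrt T$. In the $i$-th remaining term, the event $Z_i\notin I_{T_i}$ has probability $o(\phi(\zeta)/\sqrt T)$. On its complement, $\delta_i^+\le C\log^{3/2}T$, so the density of the other Gaussian summand varies by a bounded factor on the relevant interval. This part of the term is therefore at most

$$
\frac{C\phi(\zeta)}{\sqrt T}\,\mathbb E\big[\delta_i^+(Z_i)\mathbf 1_{I_{T_i}}(Z_i)\,\big|\,\Sigma=y\big].
$$

The conditional law of $Z_i$ is normal with variance $\frac12+o(1)$ and mean $O(1+|\zeta|)$. Its relative entropy with respect to $\gamma$ is $O(1+\zeta^2)$. The entropy inequality $\int f\,d\nu'\le\mathrm{KL}(\nu'\|\gamma)+\log\int e^fd\gamma$ and Lemma 10(c) thus bound the conditional expectation by $C(1+\zeta^2)$. Averaging over the geometric variable $j$ proves (19).

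By (9), $\delta_W\le C(1+\zeta^2)$ on $I_T'$. Hence $G_T^\pi(w)\le C$ for every Markov policy. For a mean-optimal Markov policy we have $S\le C$. Then (19) in the reflected model gives $\delta_W\ge-C(1+\zeta^2)$ at the continuity points of $Q_W$ in a neighborhood of $I_T'$, and hence on $I_T'$ by monotonicity. The gain of this policy is therefore bounded below as well. ∎
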